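\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Ah}{{\bf(A$_h$)}}
\newcommand{\AB}{{\bf(A$_B$)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Hyperbolic Area Law for Optimal Tracking\\ with Capital Injection and Withdrawal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fund with an unconstrained portfolio must stay above a benchmark that locks in a fraction $\kappa\in[0,1)$ of its record trading gain. Capital can be injected at unit cost and withdrawn at a price $\eta\in(0,1)$. The case $\kappa=0$ is a problem proposed by Bo, Liao and Yu. Suppose that prices are continuous, the integrated squared Sharpe ratio is a constant $2H>0$, and costs are not discounted. We prove that the minimal expected net cost is finite if and only if $H\le\frac{\kappa}{1-\kappa}\log\frac1\eta$, whatever exogenous term with integrable supremum is added to the benchmark. This is one case of a general law. In the same setting, let the gains be confined between two barriers that can be moved at a sublinear cost, with a compact convex set $\K\subset\{p>q\ge0\}$ of shadow prices. Then the critical value of $H$ is the hyperbolic area $\iint_\K(p-q)^{-2}dp\,dq$. Strictly below this threshold, the value function of the two-barrier problem is smooth and solves the HJB equation in the interior, an optimal policy exists, and its portfolio has feedback form there. For the Black--Scholes market with discounting, we determine exactly when the tracking problem is finite at every horizon.
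\end{abstract}

\section{Introduction}

Dynamic investment relative to a benchmark has been studied under goal-reaching and quadratic criteria, see \cite{Browne,YZZ}. Bo, Liao and Yu \cite{BLY} studied a different criterion, whose formulation they credit to work with Larsson and Ruf. The manager adds capital whenever this is needed to keep the fund above the benchmark, and minimizes the expected cost of doing so. They solved the problem for an exogenous non-decreasing benchmark in a Black--Scholes market. Later work added consumption \cite{BHY1,BHY2}, unhedgeable benchmark risk \cite{BHY3}, a drawdown constraint on consumption \cite{BHYY} and annuitization \cite{HLXY}. The first extension proposed at the end of \cite{BLY} is to allow withdrawals as well, subject to a transaction cost, and to minimize injections net of withdrawals. We are not aware of a treatment of this problem.

Injection and withdrawal appear together in the theory of dividends, see \cite{LZ,FS,XXZ}. What matters here is that the portfolio is unconstrained and the objective is linear. A policy that starts from nothing and earns a positive expected amount can be scaled without limit, so the first question is whether the value is finite. For the exogenous benchmarks of \cite{BLY} and a nonzero risk premium it never is. This is a relative of the fact that the best gain--loss ratio \cite{BL} is infinite in the Black--Scholes model \cite{BP}. The answer changes when the benchmark also ratchets with the performance of the fund. Floors of this type are familiar as drawdown constraints, see \cite{GZ,ET}, and see \cite{SW} for a recent problem on drawdown relative to a benchmark.

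We work with continuous prices whose integrated squared Sharpe ratio over the horizon is a constant $2H>0$. Let the benchmark lock in a fraction $\kappa<1$ of the record trading gain, let a withdrawn unit be worth $\eta\in(0,1)$, and let costs be undiscounted. We show that the value is finite exactly when
\[
H\le \frac{\kappa}{1-\kappa}\,\log\frac1\eta .
\]
Our main theorem explains this formula. Consider any problem in which the gains must stay between two barriers, and the barriers can be moved at a cost given by the support function of a compact convex set $\K\subset\{(p,q):p>q\ge0\}$. Under the same assumptions on the market and on discounting, the value is finite if and only if
\[
H\le\iint_{\K}\frac{dp\,dq}{(p-q)^2}.
\]
The shape of $\K$ plays no further role. Strictly below the threshold we obtain a classical solution of the HJB equation in the interior, an optimal policy, and a feedback formula for its portfolio. These three results cover the tracking problem when the exogenous part of the benchmark is constant. For the Black--Scholes market with discounting, we find the explicit condition under which the tracking problem is finite at every horizon.

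The closest result in spirit is due to Larsson and Ruf \cite{LR}. They showed that the sharp horizon for relative arbitrage among three sufficiently volatile stocks is the extinction time of a triangle under the curve shortening flow, which loses area at a constant rate \cite{GH}. Our problem leads to a different flow, of a set of shadow prices, with free endpoints on $\partial\K$. As in \cite{BLY}, a dual transform makes the equation linear. We do not start from a smooth solution. Instead we alternate the linear evolution with a cut, a device used for free boundary problems in \cite{DFP}, and show that the resulting scheme bounds the control problem from both sides. The area law comes first, and regularity is deduced from it.

Section \ref{sec:model} formulates the tracking problem, and Section \ref{sec:aux} embeds it in the class of two-barrier problems. The area law is stated in Section \ref{sec:dual}. Section \ref{sec:verify} treats regularity and optimal policies, and Section \ref{sec:exam} gives examples, including two sharp maximal inequalities. The deferred proofs are in Section \ref{sec:proofs}, and Section \ref{sec:conc} lists what remains open.

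\section{Market Model and Problem Formulation}\label{sec:model}

Fix a horizon $T<\infty$ and a filtered probability space satisfying the usual conditions. The interest rate is zero. The price process $S$ is a continuous $\R^d$-valued semimartingale with
\[
dS_t=dM_t+d\langle M\rangle_t\lambda_t,\qquad h_t:=\frac12\int_0^t\lambda^\top d\langle M\rangle\lambda<\infty,
\]
where $M$ is a continuous local martingale and $\lambda$ is predictable. Thus $2h$ is the integrated squared Sharpe ratio. We call $h$ the \emph{clock} and put $Z:=\exp(-\int\lambda^\top dM-h)$. The market may be incomplete. Our exact results use the following assumption.

\medskip\noindent
\Ah: $h_T=H$ a.s., for a constant $H>0$.
\medskip

In the Black--Scholes market of \cite{BLY} we have $h_t=\alpha t$ with $\alpha=\frac12\mu^\top(\sigma\sigma^\top)^{-1}\mu$. So \Ah\ holds there whenever $\mu\ne0$.

A portfolio is a predictable process $\theta$ with $\int_0^T\theta^\top d\langle M\rangle\theta<\infty$. Its gain is $G=\int\theta^\top dS$, and its record gain is $\bar G_t=\max_{s\le t}G_s$. For $\kappa\in[0,1)$, the benchmark is
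\[
A_t=B_t+\kappa\bar G_t ,
\]
where the exogenous part satisfies

\medskip\noindent
\AB: $B$ is adapted and c\`adl\`ag, and $\E[\sup_{t\le T}|B_t|]<\infty$.
\medskip

Let $\mathrm v$ be the initial wealth, $\rho\ge0$ the discount rate, and $\eta\in(0,1)$ the amount received for one withdrawn unit. The tracking problem is
\begin{equation}\label{eq:problem}
u:=\inf_{\theta,C,D}\E\left[\int_{[0,T]}e^{-\rho t}(dC_t-\eta\,dD_t)\right]
\quad\text{subject to}\quad \mathrm v+G_t+C_t-D_t\ge A_t,\ \ t\in[0,T].
\end{equation}
The cumulative injection $C$ and withdrawal $D$ are adapted, c\`adl\`ag and non-decreasing, with $C_{0-}=D_{0-}=0$ and $\E[C_T]<\infty$. Taking $\theta=0$ shows that $u<\infty$. The benchmarks of \cite{BLY} satisfy \AB, and the problem solved there has $\kappa=0$ and $D\equiv0$.

\begin{theorem}\label{thm:track}
Let \AB\ hold for each horizon considered.
\begin{itemize}
\item[{\bf(i)}] Under \Ah\ and for $\rho=0$, we have $u>-\infty$ if and only if $H\le\frac{\kappa}{1-\kappa}\log\frac1\eta$.
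\item[{\bf(ii)}] Under \Ah\ and for $\kappa=0$, we have $u=-\infty$ for every $\rho\ge0$.
\item[{\bf(iii)}] In the Black--Scholes market with $\alpha>0$ and $\rho>0$, put $r=\rho/\alpha$ and $g=1-(1-\kappa)(1+1/r)$. Then $u>-\infty$ for every horizon $T$ if and only if
\begin{equation}\label{eq:perp}
g>0\quad\text{and}\quad \eta\le\frac{1+r}{r+g}\,g^{1/(1+r)}.
\end{equation}
\end{itemize}
\end{theorem}

The proof is given at the end of Section \ref{sec:proofs}.

\section{Auxiliary Control Problem and HJB Equation}\label{sec:aux}

When $B$ is constant, the natural state consists of the surplus $\mathrm v+G+C-D-A$ and the drawdown $\bar G-G$. Both are non-negative. Trading moves this pair in the direction $\e:=(1,-1)$, and all other changes have finite variation. We now allow general prices for those other changes.

Write $\R_+=[0,\infty)$, and let $\K$ be a nonempty compact convex subset of $\{(p,q):p>q\ge0\}$. The cost of a move $d\in\R^2$ is
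\[
\chi(d):=\max_{z\in\K}z\cdot d .
\]
A negative cost is a receipt. A \emph{policy} from $x\in\R_+^2$ consists of a portfolio $\theta$ and an adapted c\`adl\`ag process $\Xi$ of finite variation, with $\Xi_{0-}=0$, such that
\[
X_t:=x+\e\,G_t+\Xi_t\in\R_+^2,\qquad t\in[0,T].
\]
In other words, $G$ stays between the barriers $-x_1-\Xi^1$ and $x_2+\Xi^2$. Let $R_t$ be the total variation of $\Xi$ on $[0,t]$, including the initial jump. The cumulative cost is $\Gamma_t:=\int_{[0,t]}\chi(d\Xi/dR)\,dR$. The policy is \emph{admissible} if the positive variation of $\Gamma$ is integrable. Its \emph{payoff} is $\E[-\int_{[0,T]}e^{-\rho t}d\Gamma_t]$, and $U(x)$ denotes the supremum of the payoffs of admissible policies.

A policy is \emph{bounded} if $R_T$ is bounded by a constant. Then $X$ and $G$ are bounded too, since trading does not change $X^1+X^2$. Given any admissible policy, we can freeze the state at $X_{\tau-}$ from the time $\tau=\inf\{t:R_t\ge\ell\}$ onwards. This \emph{truncation} is bounded, and its payoff converges to the original one as $\ell\to\infty$ by monotone convergence. Hence bounded policies suffice in the definition of $U$.

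\begin{lemma}\label{lem:equiv}
Take $\K=\K_{\kappa,\eta}:=\{(p,q):\eta\le p\le1,\ 0\le q\le\kappa p\}$. If $B\equiv a\le\mathrm v$, then $u=-U(\mathrm v-a,0)$, and an optimal policy yields an optimal triple $(\theta,C,D)$. For any $B$ satisfying \AB, we have $u>-\infty$ if and only if $U(0)<\infty$.
\end{lemma}

Let $\rho=0$, let $s$ denote the remaining clock, and write $U_\e$ and $U_{\e\e}$ for derivatives in the direction $\e$. Formally, the HJB equation in the region where no move is made is
\begin{equation}\label{eq:HJB}
U_s=\sup_{\pi\in\R}\left\{2\pi U_\e+\pi^2U_{\e\e}\right\}=-\frac{U_\e^2}{U_{\e\e}},
\end{equation}
and the possibility of moving imposes $\nabla_xU\in\K$. We establish both facts in Section \ref{sec:verify}. The next section does not use them.

\section{Dual Transform and Area Law}\label{sec:dual}

For $z=(p,q)$ we always write $y=p-q$. Choose $0<y_-\le y_+$ such that $y\in[y_-,y_+]$ on $\K$. For a Borel set $E\subset\{y>0\}$, define
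\[
\m(E):=\iint_E\frac{dp\,dq}{(p-q)^2}=\iint_E\frac{dp\,dy}{y^2}.
\]
This is the area in the Poincar\'e half-plane with coordinates $(p,y)$.

For a nonempty compact convex set $K\subset\K$, put
\[
U_K(x):=\min_{z\in K}z\cdot x,\qquad \psi_K(y):=\min_{(p,q)\in K}\max\{p,\,q+y\}.
\]
Then $K+\R_+^2=\{p\ge\psi_K(y)\}$, and $\psi_K(y)\ge y^+$. The function $\psi_K$ is convex, with slope $0$ below $y_-$ and slope $1$ above $y_+$. Hence
\begin{equation}\label{eq:calls}
\psi_K(y)=\min_Kp+\int(y-\zeta)^+\nu(d\zeta)
\end{equation}
for a probability measure $\nu$ on $[y_-,y_+]$. With $w=x_1+x_2$, the two functions are dual:
\begin{equation}\label{eq:legendre}
U_K(x)=\min_y\{w\psi_K(y)-x_2y\},\qquad \psi_K(y)=\max_{\xi\in[0,1]}\{U_K(1-\xi,\xi)+\xi y\}.
\end{equation}
A point that minimizes $z\cdot x$ over $K+\R^2_+$ for some $x\in(0,\infty)^2$ must belong to $K$. Therefore
\begin{equation}\label{eq:onK}
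0<\psi_K'(y)<1\quad\Longrightarrow\quad(\psi_K(y),\psi_K(y)-y)\in K.
\end{equation}

Let $L_s=\exp(\sqrt{2s}\,\mathcal N-s)$ with $\mathcal N$ standard normal. For $y>0$, set $P_s\psi(y):=\E[\psi(yL_s)]$. If $\psi=\psi_K$ and $s>0$, then $\partial_sP_s\psi=y^2(P_s\psi)''$ and $P_s\psi>\psi$. Moreover, $(P_s\psi)'$ increases strictly from $0$ to $1$. Tonelli's theorem gives the identity behind all that follows:
\begin{equation}\label{eq:key}
\int_0^\infty\big(P_\delta\psi(y)-\psi(y)\big)\frac{dy}{y^2}=\int_0^\delta\!\!\int_0^\infty(P_s\psi)''(y)\,dy\,ds=\delta .
\end{equation}

For a step $\delta>0$, define compact convex sets $K_k=K_k^\delta$ by
\begin{equation}\label{eq:scheme}
K_0:=\K,\qquad K_{k+1}:=\{z\in\K:\ p\ge P_\delta\psi_k(y)\},\qquad\psi_k:=\psi_{K_k}.
\end{equation}
If one of these sets is empty, all later ones are defined to be empty. The slope of $P_\delta\psi_k$ lies in $[0,1]$. So, within $\{y>0\}$, the inequality in \eqref{eq:scheme} is preserved when $p$ and $q$ increase. It follows that
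\begin{equation}\label{eq:closed}
K_k=\{z\in\K:p\ge\psi_k(y)\}=\{z\in\K:z\cdot x\ge U_{K_k}(x)\text{ for all }x\in\R_+^2\},
\end{equation}
and hence $K_{k+1}\subset K_k$.

One step of \eqref{eq:scheme} corresponds to one move followed by a period of trading. To state this, put
\[
\T_\delta U_K(x):=\inf_{y>0}\{wP_\delta\psi_K(y)-x_2y\}.
\]

\begin{lemma}\label{lem:step}
Let $x\in\R_+^2$.
\begin{itemize}
\item[{\bf(i)}] Let $\tau$ be a stopping time with $h_T-h_\tau\ge\delta$, and let $\tau'$ be the first time at which $h$ reaches $h_\tau+\delta$. Starting from $X_\tau=x$, there is a portfolio that keeps $X$ in $\R_+^2$ on $[\tau,\tau']$ without any move and satisfies $\E[U_K(X_{\tau'})\,|\,\F_\tau]=\T_\delta U_K(x)$.
\item[{\bf(ii)}] If $K_k\neq\emptyset$, then
\[
\sup_{x'\in\R_+^2}\{\T_\delta U_{K_k}(x')-\chi(x'-x)\}=U_{K_{k+1}}(x),\qquad\text{where }U_\emptyset:=+\infty.
\]
\end{itemize}
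\end{lemma}

By \eqref{eq:key}, each step sweeps out the area $\delta$. The next result says that almost all of this area lies in $\K$, with no regularity assumption on $\partial\K$.

\begin{proposition}\label{prop:area}
Fix $H>0$ and write $K^{(n)}:=K_n^{H/n}$. Then $\m(K^{(n)})>\m(\K)-H$. Moreover, there are numbers $\varepsilon_n\to0$ such that $\m(K^{(n)})\le\m(\K)-H+\varepsilon_n$ whenever $K^{(n)}\ne\emptyset$.
\end{proposition}

Upper bounds come from processes of shadow prices, much as in markets with transaction costs \cite{Kab}.

\begin{lemma}\label{lem:budget}
Let $z=(p,q)$ be a pair of non-negative c\`adl\`ag local supermartingales with $z_0$ constant and $\E[\sup_t|z_t|]<\infty$. Put $Y=p-q$, and suppose that $Y+\int Y_-\lambda^\top dM$ has finite variation. Then every bounded policy from $x$ satisfies
\[
\E\left[-\int_{[0,T]}z_t\cdot d\Xi_t\right]\le z_0\cdot x .
\]
\end{lemma}

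\begin{theorem}[Area law]\label{thm:area}
Let $\rho=0$.
\begin{itemize}
\item[{\bf(i)}] If $h_T\le\m(\K)$ a.s., then $0\le U(x)\le\chi(x)$ for all $x\in\R_+^2$. If $h_T\ge H$ a.s.\ for a constant $H>\m(\K)$, then $U\equiv+\infty$.
\item[{\bf(ii)}] Let \Ah\ hold with $H\le\m(\K)$. Then
\[
U(x)=\lim_{n\to\infty}U_{K^{(n)}}(x)=\sup_nU_{K^{(n)}}(x).
\]
In particular, the value depends on the market only through $H$, and we denote it by $U(H,x)$. The set $K(H):=\{z\in\K:z\cdot x\ge U(H,x)\text{ for all }x\in\R^2_+\}$ is nonempty and satisfies
\begin{equation}\label{eq:arealaw}
U(H,\cdot)=U_{K(H)},\qquad \m(K(H))=\m(\K)-H.
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The proof constructs nearly optimal policies. They move the barriers at finitely many dates, equally spaced in the clock. Between these dates they replicate a mixture of digital options on the growth optimal portfolio $1/Z$, with weights given by the measure $\nu$ in \eqref{eq:calls}.
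\end{remark}

\section{Optimal Portfolio and Verification Theorem}\label{sec:verify}

We now solve the control problem strictly below the threshold. From here on, $c$ denotes a positive constant that may change from line to line.

\begin{theorem}[Verification theorem]\label{thm:verify}
Let $\rho=0$ and $\m(\K)>0$.
\begin{itemize}
\item[{\bf(i)}] The function $U(s,x)$ is $C^\infty$ on $(0,\m(\K))\times(0,\infty)^2$. On this set it satisfies $\nabla_xU\in\K$, $U_{\e\e}<0$ and the HJB equation \eqref{eq:HJB}. Also, $U(0+,\cdot)=U_\K$.
\item[{\bf(ii)}] Let \Ah\ hold with $H<\m(\K)$. Then there is an optimal policy from every $x\in\R_+^2$.
\item[{\bf(iii)}] In the setting of {\bf(ii)}, let $J$ be the random set of times at which $h_t<H$ and $X_t\in(0,\infty)^2$. Every optimal policy satisfies
\[
\theta_t=\theta^*_t:=-\frac{U_\e}{U_{\e\e}}(H-h_t,X_t)\,\lambda_t\quad\text{on }J,
\]
in the sense that $\int_J(\theta-\theta^*)^\top d\langle M\rangle(\theta-\theta^*)=0$ a.s.
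\end{itemize}
\end{theorem}

\begin{proof}
Fix $\bar H<\m(\K)$. Choose a compact convex set $\K'$ in the interior of $\K$ with $\m(\K')\ge\bar H$. Its support function $\chi'$ satisfies $\chi\ge\chi'+\epsilon|\cdot|$ for some $\epsilon>0$. Apply Theorem \ref{thm:area}(i) to $\K'$. In any market with $h_T\le\bar H$, every bounded policy then satisfies
\begin{equation}\label{eq:coercive}
\E[-\Gamma_T]\le c|x|-\epsilon\,\E[R_T].
\end{equation}
By truncation, this extends to all admissible policies.

\smallskip
{\bf(i)} \emph{Step 1: regularity in $s$.} Let $0<s'<s\le\bar H$. By Theorem \ref{thm:area}(ii), we may compute $U(s,x)$ in the market $S_t=W_t+\lambda t$ on $[0,1]$, where $W$ is a Brownian motion and $\lambda=\sqrt{2s}$. Take a bounded policy with payoff at least $U(s,x)-\gamma$. By \eqref{eq:coercive} and $|G|\le|x|+R_1$, we have $\E[\sup|G|]\le c(|x|+\gamma)$.

For a time interval $I$, put $Q=(\int_I\theta^2dt)^{1/2}$. Davis' inequality gives, with a universal constant $c_D$,
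\[
\E[Q]\le c_D\big(2\E[\sup|G|]+\lambda|I|^{1/2}\E[Q]\big).
\]
If $|I|$ is small, depending only on $\bar H$, the last term can be absorbed into the left side after localization. Summing over a partition gives $\E\int_0^1|\theta|dt\le c(|x|+\gamma)$.

In the market with drift $\lambda'=\sqrt{2s'}$, use the same $\theta$ and the moves $\Xi+\e(\lambda-\lambda')\int\theta\,dt$. The state is unchanged, and the extra cost is at most $c(\lambda-\lambda')\int_0^1|\theta|dt$. Letting $\gamma\to0$, we obtain
\begin{equation}\label{eq:lip}
0\le U(s,x)-U(s',x)\le c|x|(\sqrt s-\sqrt{s'}).
\end{equation}
The first inequality holds because one may stop acting early. By \eqref{eq:legendre}, the function $\psi(s,y):=\psi_{K(s)}(y)$ is locally Lipschitz and non-decreasing in $s$.

\emph{Step 2: the dual equation.} Trade as in Lemma \ref{lem:step}(i), and then use the nearly optimal policies from the proof of Theorem \ref{thm:area}. This gives $\T_\delta U(s,\cdot)\le U(s+\delta,\cdot)$, that is, $P_\delta\psi(s,\cdot)\le\psi(s+\delta,\cdot)$. Subtract $\psi(s,\cdot)$, divide by $\delta$ and let $\delta\to0$. We find that $y^2\psi_{yy}(s,\cdot)$ is a bounded function for every $s$, locally uniformly in $s$, and that
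\begin{equation}\label{eq:super}
y^2\psi_{yy}\le\psi_s\quad\text{a.e.}
\end{equation}
So $\psi(s,\cdot)$ is $C^1$. By convexity $\psi_y$ is jointly continuous, and the set
\[
\mathcal O:=\{(s,y):0<s<\m(\K),\ 0<\psi_y(s,y)<1\}
\]
is open.

Fix $0<s_1<s_2<\m(\K)$, and let $\mathcal O'$ be the part of $\mathcal O$ with $s_1<s<s_2$. By \eqref{eq:onK}, the point $(\psi,\psi-y)$ lies in $\K$ for $(s,y)\in\mathcal O$. Also, $K(s)=\{z\in\K:p\ge\psi(s,y)\}$. For each $y$, make the monotone change of variable $p=\psi(s,y)$. Then \eqref{eq:arealaw} gives
\[
\iint_{\mathcal O'}\frac{\psi_s}{y^2}\,ds\,dy\le\m(K(s_1))-\m(K(s_2))=s_2-s_1=\iint_{\mathcal O'}\psi_{yy}\,dy\,ds .
\]
Hence equality holds in \eqref{eq:super} a.e.\ on $\mathcal O$. By interior parabolic regularity, $\psi$ is smooth there.

The function $\psi_s\ge0$ solves the same linear equation. If it vanished at a point of $\mathcal O$, the strong maximum principle would make $\psi_{yy}$ vanish on the whole section of $\mathcal O$ at that value of $s$. This is impossible, because the section is an interval on which $\psi_y$ runs from $0$ to $1$. Thus $\psi_{yy}>0$ on $\mathcal O$.

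\emph{Step 3: the inverse transform.} For $x\in(0,\infty)^2$, the equation $\psi_y(s,y)=x_2/w$ has a unique solution $y$, which is smooth in $(s,x)$. At this $y$ we have $U=w\psi-x_2y$. Consequently,
\[
\nabla_xU=(\psi,\psi-y)\in\K,\qquad U_\e=y,\qquad U_{\e\e}=-\frac1{w\psi_{yy}},\qquad U_s=wy^2\psi_{yy},
\]
which proves \eqref{eq:HJB}. Finally, the convex sets $K(s)$ exhaust $\K$ in measure as $s\downarrow0$. Their union is therefore dense in $\K$, and $U(0+,\cdot)=U_\K$.

\smallskip
{\bf(ii)} Take bounded policies with payoffs $U(H,x)-\gamma_n$, where $\gamma_n\to0$. By \eqref{eq:coercive}, the means $\E[R^n_T]$ are bounded. We first show that $(R^n_T)$ is uniformly integrable.

Omit the index $n$ on the processes. Let $\ell\ge1$ and $\tau=\inf\{t:R_t\ge\ell\}$. The truncated policy has payoff at most $U(H,x)$, so
\[
\E[\Gamma_T-\Gamma_{\tau-};\,\tau\le T]\le\gamma_n .
\]
Consider the policy from $0$ that waits until $\tau$, moves to $X_\tau$, and then copies the given one. We have $|X_{\tau-}|\le c\ell$, with $c$ depending on $x$. So on $\{\tau\le T\}$ this policy has cost at most $\Gamma_T-\Gamma_{\tau-}+c\ell$ and variation at least $R_T-c\ell$. Applying \eqref{eq:coercive} to it gives
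\[
\E[R_T;\,R_T\ge\ell]\le c\big(\gamma_n+\ell\,\Px(R_T\ge\ell)\big).
\]
Since $\sum_{j\ge1}2^j\Px(R_T\ge2^j)\le2\E[R_T]$, for each $k$ there is a $j\le k$ with $2^j\Px(R_T\ge2^j)\le c/k$. Hence $\E[R^n_T;R^n_T\ge2^k]\le c(\gamma_n+1/k)$ for all $n$ and $k$. This proves uniform integrability.

We use Koml\'os' theorem and its following version \cite[Lemma 3.5]{Kab}. If adapted non-decreasing processes starting from zero have bounded terminal means, then they have a subsequence such that the Ces\`aro means of every further subsequence converge a.s., weakly as measures on $[0,T]$, to an adapted non-decreasing process.

Let $\sigma_j=\inf\{t:Z_t\ge j\}\wedge T$. Apply this version to the Jordan decompositions of the $\Xi^n$, and apply Koml\'os' theorem to $G^n_{\sigma_j}$ for each $j$. Passing to Ces\`aro means of a diagonal subsequence, we may assume that $d\Xi^n\to d\Xi$ weakly a.s.\ and that each sequence $G^n_{\sigma_j}$ converges a.s. Both $\Gamma_T$ and $R_T$ are convex in $\Xi$. So the sequence is still maximizing, and $(R^n_T)$ is still uniformly integrable.

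Under the equivalent measure with bounded density $Z_{\sigma_j}$, the processes $G^n$ stopped at $\sigma_j$ are continuous martingales. Their terminal values converge in $L^1$, because $|G^n|\le|x|+R^n_T$. By Doob's inequality they are uniformly Cauchy in probability, so $\langle G^n-G^{n'}\rangle_{\sigma_j}\to0$ in probability. Almost surely $\sigma_j=T$ for large $j$. Hence there is a portfolio $\theta$ whose gain $G$ is the uniform limit in probability of the $G^n$.

The constraint $x+\e G+\Xi\in\R^2_+$ holds at $T$ and at the continuity points of the limiting measures. By right-continuity it holds everywhere. Finally,
\[
\Gamma_T=\sup\left\{\int_{[0,T]}z_t\cdot d\Xi_t:\ z\in C([0,T];\K)\right\}
\]
is weakly lower semicontinuous, and $|\Gamma^n_T|\le cR^n_T$. Fatou's lemma and uniform integrability show that $(\theta,\Xi)$ is admissible and optimal.

\smallskip
{\bf(iii)} An optimal policy has $\E[R_T]<\infty$ by \eqref{eq:coercive}. For small $\varepsilon>0$, apply It\^o's formula to
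\[
U\big(H+\varepsilon-h_t,\ X_t+(\varepsilon,\varepsilon)\big)-\Gamma_t .
\]
This process is dominated by $c(1+R_T)$. The moves contribute a non-increasing term, because $\nabla_xU\in\K$. Put $\pi=-U_\e/U_{\e\e}$, with all derivatives evaluated at the shifted argument. By \eqref{eq:HJB}, the remaining finite variation part is $\frac12U_{\e\e}(\theta-\pi\lambda)^\top d\langle M\rangle(\theta-\pi\lambda)$. Localize and use $U\ge0$ to get
\[
\E\int_0^T\tfrac12|U_{\e\e}|\,(\theta-\pi\lambda)^\top d\langle M\rangle(\theta-\pi\lambda)\le U\big(H+\varepsilon,x+(\varepsilon,\varepsilon)\big)-U(H,x).
\]
The right side tends to zero with $\varepsilon$, by \eqref{eq:lip} and the Lipschitz continuity of $U$ in $x$. Fatou's lemma on $J$ completes the proof.
\end{proof}

\section{Illustrative Examples}\label{sec:exam}

In a Black--Scholes market with Sharpe ratio $0.4$ we have $\alpha=0.08$. Without discounting, the tracking problem with $\kappa=0.8$ and $\eta=0.98$ is finite up to $T\approx1.01$ years. With $\kappa=\eta=0.9$ it is finite up to $T\approx11.85$ years. With $\rho=0.04$ and $\kappa=0.8$, it is finite at all horizons exactly when $\eta$ is at most $\frac53(0.4)^{2/3}\approx0.905$.

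For the other examples, let $\rho=0$ and let \Ah\ hold. If $\K$ is a polygon $\{z:z\cdot d_i\le c_i\text{ for all }i\}$, linear programming duality gives
\[
\chi(d)=\min\Big\{\sum_ic_in_i:\ n_i\ge0,\ \sum_in_id_i=d\Big\},
\]
with a piecewise linear choice of minimizer. So the auxiliary problem is the one in which the moves $d_i$ are offered at the unit prices $c_i$. Every list below also includes the free move $(0,-1)$.

\medskip\noindent
\textbf{A ratchet on total capital.} Let $F=\mathrm v+G+C-D$ with $\mathrm v\ge0$, and let $\bar F_t=\mathrm v\vee\sup_{s\le t}F_s$. Impose the drawdown constraint $F\ge\kappa\bar F$. The state is $(F-\kappa\bar F,\bar F-F)$. The moves are $(1,-1)$ at price $1$, $(-1,1)$ at price $-\eta$, and $(-\kappa,1)$ at price $0$. Thus
\[
\K=\{\eta\le p-q\le1,\ 0\le q\le\kappa p\},\qquad \m(\K)=\frac{\kappa}{1-\kappa}\log\frac1\eta .
\]
For $\kappa>0$ this set differs from $\K_{\kappa,\eta}$, but it has the same area. The two conventions for the high-water mark have the same critical horizon.

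\medskip\noindent
\textbf{A costly cap.} Suppose that $F$ must stay between a constant floor and a cap, and that the cap can be raised at a fee $\phi>0$ per unit. The move $(-\kappa,1)$ is replaced by $(0,1)$ at price $\phi$, so $\K=\{\eta\le p-q\le1,\ 0\le q\le\phi\}$. The value is finite if and only if $H\le\phi(1-\eta)/\eta$.

\medskip\noindent
\textbf{Return against maximal tracking error.} If $G$ is the gain of a fund relative to a traded index, then $\sup_t|G_t|$ is its largest deviation from that index.

\begin{proposition}
Under \Ah, every gain process with $\E[\sup_t|G_t|]<\infty$ satisfies
\[
\E[G_T]\le\sqrt{1-e^{-2H}}\ \E\Big[\sup_{t\le T}|G_t|\Big],\qquad
\E[G_T]\le\sqrt{1-e^{-H}}\ \E\Big[\max_{t\le T}G_t-\min_{t\le T}G_t\Big].
\]
Both constants are best possible in every such market.
\end{proposition}

\begin{proof}
For $\beta\in(0,1)$, offer $(1,1)$ at price $1+\beta$ and $(-1,0)$ at price $-1$. Let $N$ and $D$ be the cumulative amounts of these moves. Starting from $x=0$, the constraint forces $N_T\ge\sup|G|$ and $D_T\le G_T+N_T$, and both equalities can be achieved. Hence $U(0)=0$ if and only if $\E[G_T]\le\beta\,\E[\sup|G|]$ for all $G$ as in the statement. Here $\K=\{p\ge1,\ q\ge0,\ p+q\le1+\beta\}$ has area $-\frac12\log(1-\beta^2)$, so Theorem \ref{thm:area} gives the first claim.

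For the second claim, replace $(1,1)$ by $(1,0)$ at price $1+\beta$ and $(0,1)$ at price $\beta$. Their amounts must be at least $-\min G$ and $\max G$, respectively. Now $\K=[1,1+\beta]\times[0,\beta]$, which has area $-\log(1-\beta^2)$.
\end{proof}

For martingales, sharp upper bounds on the same two path functionals are given in \cite{DGM} and the work cited there.

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:equiv}]
For $\K_{\kappa,\eta}$ we have
\[
\chi(d)=(d_1+\kappa d_2^+)^+-\eta\,(d_1+\kappa d_2^+)^- .
\]
Let $B\equiv a\le\mathrm v$. Given a feasible triple, $\Xi=(C-D-\kappa\bar G,\bar G)$ defines an admissible policy from $(\mathrm v-a,0)$. By subadditivity of $\chi$, it satisfies $d\Gamma\le dC-\eta\,dD$.

Conversely, take an admissible policy. Let $N$ be the positive variation of $\Xi^2$, and let $C-D$ be the Jordan decomposition of $\Xi^1+\kappa N$. Then $d\Gamma=dC-\eta\,dD$ and $\E[C_T]<\infty$. From $X^2\ge0$ we get $N\ge G$, hence $N\ge\bar G$. So $X^1\ge0$ implies the constraint in \eqref{eq:problem}.

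Finally, a triple that is feasible for $B$ becomes feasible for $B'$ when $\sup_{s\le t}|B_s-B'_s|$ is added to $C_t$. So the finiteness of $u$ does not depend on $B$, and we may take $B\equiv\mathrm v$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
{\bf(i)} This is the martingale method \cite{CH} on one period. Write $\psi=\psi_K$. If $x_1=0$ or $x_2=0$, then $\T_\delta U_K(x)=U_K(x)$ by \eqref{eq:calls}, and we do not trade. Otherwise choose $y$ with $(P_\delta\psi)'(y)=x_2/w$. For $t\in[\tau,\tau')$, put
\[
s_t=h_\tau+\delta-h_t,\qquad Y_t=yZ_t/Z_\tau,\qquad X_t^2=w(P_{s_t}\psi)'(Y_t),\qquad X^1_t=w-X^2_t .
\]
Then $X\in\R^2_+$ and $X_\tau=x$. The function $f=(P_s\psi)'$ satisfies $f_s=y^2f_{yy}+2yf_y$, and $d\langle Y\rangle=2Y^2dh$. It\^o's formula gives
\[
dX^2=-wYf_y\,(\lambda^\top dM+2\,dh)=-wYf_y\,\lambda^\top dS .
\]
So $X$ is generated by the portfolio $\theta=wYf_y\lambda$. Under the measure with density $Z_{\tau'}/Z_\tau$, the process $X^2$ is a bounded local martingale. Its quadratic variation is therefore finite up to $\tau'$.

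The variable $Z_{\tau'}/Z_\tau$ is independent of $\F_\tau$ and has the law of $L_\delta$. In particular, $\psi$ is a.s.\ differentiable at $Y_{\tau'}$, and $X^2_{\tau'}=w\psi'(Y_{\tau'})$. By \eqref{eq:legendre},
\[
U_K(X_{\tau'})=w\psi(Y_{\tau'})-wY_{\tau'}\psi'(Y_{\tau'}).
\]
The conditional mean of this variable is $wP_\delta\psi(y)-wy(P_\delta\psi)'(y)=\T_\delta U_K(x)$.

{\bf(ii)} Since $\K$ is compact and convex, the minimax theorem shows that the supremum equals
\[
\inf_{z\in\K}\Big\{z\cdot x+\sup_{x'\in\R^2_+}\big(\T_\delta U_{K_k}(x')-z\cdot x'\big)\Big\}.
\]
Note that $z\cdot x'=(x_1'+x_2')p-x_2'y$. If $p\ge P_\delta\psi_k(y)$, the inner supremum is $0$. Otherwise it is $+\infty$, as one sees by taking multiples of $(1-\xi,\xi)$ with $\xi=(P_\delta\psi_k)'(y)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:area}]
Let $\delta=H/n$. For $K_k\ne\emptyset$, define the swept region
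\[
E_k:=\{z:\ y>0,\ \psi_k(y)\le p<P_\delta\psi_k(y)\}.
\]
By \eqref{eq:key} and \eqref{eq:closed},
\begin{equation}\label{eq:loss}
\m(K_k)-\m(K_{k+1})=\m(E_k\cap\K)=\delta-\m(E_k\setminus\K).
\end{equation}
The part of $E_k$ with $y>y_+$ has positive area. So every step loses less than $\delta$, which proves the first claim.

Now suppose that $K_n\neq\emptyset$. Let $a_k=\min_{K_k}p$ and $b_k=\min_{K_k}q$. Both sequences are non-decreasing and bounded in terms of $\K$. We estimate $\m(E_k\setminus\K)$ for $k<n$.

\emph{Step 1: location of the excess.} We claim that
\begin{equation}\label{eq:strips}
E_k\setminus\K\subset\{p\le a_{k+1}\}\cup\{q\le b_{k+1}\}.
\end{equation}
Let $z\in E_k$ have $p>a_{k+1}$ and $q>b_{k+1}$. Let $z^1$ and $z^2$ minimize $p$ and $q$ over $K_{k+1}$, and let $I\subset K_{k+1}$ be the segment joining them. Since $p<P_\delta\psi_k(y)$, we have $z\notin I+\R_+^2$. Hence $z$ lies in the triangle with vertices $z^1$, $z^2$ and $(a_{k+1},b_{k+1})$.

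On the other hand, $p\ge\psi_k(y)$ means that $z=z^0+d$ with $z^0\in K_k$ and $d\in\R^2_+$. If $d=0$, then $z\in\K$. Otherwise the ray from $z$ in the direction $d$ leaves the triangle, and it can do so only through $I$. Thus $z$ lies on a segment from $z^0$ to a point of $I$, and $z\in\K$ by convexity. This proves \eqref{eq:strips}.

\emph{Step 2: distant values of $y$.} Write $L=L_\delta$ and $\mathcal I=[y_-/2,2y_+]$. By \eqref{eq:calls} and $\E[L]=1$, the difference $P_\delta\psi_k-\psi_k$ is at most $\E[(yL-y_-)^+]$ for $y\le y_-$. It is at most $\E[(y_+-yL)^+]$ for $y\ge y_+$. Integrating gives
\[
\m(E_k\cap\{y\notin\mathcal I\})\le\E[L\log(L/2);\,L>2]+\tfrac12\Px(L<\tfrac12)=o(\delta).
\]

\emph{Step 3: the two strips.} Put $\varrho=\delta^{1/3}$ and
\[
t_\delta:=\E[(L-e^{\varrho})^+]+\E[(e^{-\varrho}-L)^+].
\]
Gaussian tail bounds give $t_\delta=o(\delta)$. Let $F=\psi_k-a_k$, $\varepsilon=a_{k+1}-a_k$ and $f=F\wedge\varepsilon$. The function $F$ is non-negative, non-decreasing and $1$-Lipschitz, so $P_\delta F(y)\le F(ye^\varrho)+yt_\delta$. The area of $E_k\cap\{p\le a_{k+1},\,y\in\mathcal I\}$ is therefore
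\[
\int_{\mathcal I}\big((P_\delta F)\wedge\varepsilon-f\big)\frac{dy}{y^2}
\le\frac2{y_-}\int_0^\infty\big(f(ye^\varrho)-f(y)\big)\frac{dy}{y}+ct_\delta
\le\frac{2\varrho\varepsilon}{y_-}+ct_\delta .
\]
The last inequality holds because $f$ is monotone with values in $[0,\varepsilon]$.

For the other strip take $F(y)=\psi_k(y)-y-b_k$. This function is non-negative, non-increasing and $1$-Lipschitz, and $P_\delta F(y)=P_\delta\psi_k(y)-y-b_k$. The same argument, with $e^{-\varrho}$ in place of $e^\varrho$, gives the same bound with $\varepsilon=b_{k+1}-b_k$.

Altogether,
\[
\m(E_k\setminus\K)\le c\delta^{1/3}(a_{k+1}-a_k+b_{k+1}-b_k)+o(\delta),
\]
uniformly in $k$. The sum over $k<n$ telescopes and is at most $c\delta^{1/3}+n\,o(\delta)$, which tends to zero. The second claim now follows from \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:budget}]
Since $G$ is continuous, $d[Y,G]=-Y_-\theta^\top d\langle M\rangle\lambda$. Hence $Y_-dG+d[Y,G]=Y_-\theta^\top dM$. As $z\cdot\e=Y$, integration by parts gives
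\[
z_t\cdot X_t-\int_{[0,t]}z\cdot d\Xi=z_0\cdot x+\int_{(0,t]}X_-\cdot dz+\int_0^tY_-\theta^\top dM .
\]
The process $X$ is non-negative and bounded, so the right side is a local supermartingale. The left side is dominated by $c\sup_t|z_t|$, so it is a supermartingale. Take expectations at $T$ and use $z_T\cdot X_T\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:area}]
For $H>0$ and $n\ge1$, let $\delta=H/n$ and $T_j=\inf\{t:h_t\ge j\delta\}$.

\emph{Lower bound.} Suppose that $h_T\ge H$ and $K_n\ne\emptyset$, and fix $\varepsilon>0$. At time $T_j$, for $j<n$, put $k=n-j-1$. Move to a point that comes within $\varepsilon$ of the supremum in Lemma \ref{lem:step}(ii). Then trade until $T_{j+1}$ as in Lemma \ref{lem:step}(i), with $K=K_k$. At $T_n$, move to the origin and receive $U_\K$ of the current state.

By induction the state before each move is bounded. The expressions in Lemma \ref{lem:step}(ii) are equi-Lipschitz in $x$, so each target can be chosen measurably from a finite set. The policy is thus bounded. Telescoping shows that its payoff is at least $U_{K_n}(x)-n\varepsilon$. Hence
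\begin{equation}\label{eq:lower}
U(x)\ge U_{K^{(n)}}(x).
\end{equation}
The construction works equally from a bounded random state at any stopping time at which at least $H$ units of the clock remain.

If instead $K_k\ne\emptyset=K_{k+1}$ for some $k<n$, run the construction with $k+1$ steps. The first supremum is then infinite, so $U(x)=+\infty$. By Proposition \ref{prop:area}, this occurs for large $n$ when $H>\m(\K)$.

\emph{Upper bound.} If $h_T=0$, apply Lemma \ref{lem:budget} with a constant $z\in\K$. Otherwise suppose that $h_T\le H\le\m(\K)$ with $H>0$. Then $K_n\ne\emptyset$ by Proposition \ref{prop:area}. Let $z_0\in K_n$ minimize $z\cdot x$.

Suppose that $z_{T_j}=(p,q)\in K_{k+1}$, where $k=n-j-1$. For $t\in[T_j,T_{j+1})\cap[0,T]$, set
\[
Y_t=y\,\frac{Z_t}{Z_{T_j}},\qquad p_t=p-P_\delta\psi_k(y)+P_{(j+1)\delta-h_t}\psi_k(Y_t),\qquad q_t=p_t-Y_t .
\]
These are continuous local martingales. They are non-negative because $p\ge P_\delta\psi_k(y)$ and $P_s\psi_k(Y)\ge Y$. If $T_{j+1}\le T$, the left limit of $z$ at $T_{j+1}$ lies in $K_k+\R^2_+$. Let $z_{T_{j+1}}$ be the nearest point of $K_k$ that lies coordinatewise below this limit. From $T_n$ onwards $Z$ is constant, and we keep $z$ constant. All jumps are downward, so $z$ satisfies the assumptions of Lemma \ref{lem:budget}.

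On each interval,
\[
\operatorname{dist}(z_t,\K)\le|z_t-z_{T_j}|\le c\big(|Z_t/Z_{T_j}-1|+\sqrt\delta\big).
\]
The clock increases by at most $\delta$ on the interval. By the Burkholder--Davis--Gundy inequality, the supremum of the right side has fourth moment at most $c\delta^2$. Thus $\E[\sup_t\operatorname{dist}(z_t,\K)]\le c(n\delta^2)^{1/4}$. Since $\chi(d)\ge z\cdot d-\operatorname{dist}(z,\K)|d|$, every bounded policy satisfies
\[
\E[-\Gamma_T]\le U_{K^{(n)}}(x)+c\|R_T\|_\infty\,n^{-1/4}.
\]
Therefore $U(x)\le\liminf_nU_{K^{(n)}}(x)\le\chi(x)$. Doing nothing shows that $U\ge0$. This proves (i), and with \eqref{eq:lower} it proves the first formula in (ii).

\emph{The limit set.} By that formula and \eqref{eq:closed}, $K(H)$ is contained in every $K^{(n)}$, and each point outside $K(H)$ is outside $K^{(n)}$ for large $n$. Dominated convergence and Proposition \ref{prop:area} give $\m(K(H))=\m(\K)-H$. Any limit point of minimizers of $z\cdot x$ over $K^{(n)}$ lies in $K(H)$. So $K(H)\ne\emptyset$ and $U(H,\cdot)=U_{K(H)}$.
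\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:track}]
Let $\K=\K_{\kappa,\eta}$. By Lemma \ref{lem:equiv}, we must decide when $U(0)<\infty$.

{\bf(i)} Apply Theorem \ref{thm:area} and compute
\[
\m(\K)=\int_\eta^1\Big(\frac1{(1-\kappa)p}-\frac1p\Big)dp=\frac\kappa{1-\kappa}\log\frac1\eta .
\]

{\bf(ii)} The discounted cost is at most $C_T-\eta e^{-\rho T}D_T$. Apply (i) with $\kappa=0$ and with $\eta e^{-\rho T}$ in place of $\eta$.

{\bf(iii)} \emph{Sufficiency.} Assume \eqref{eq:perp}. Put $y_0=(1-\kappa)\eta$, $y_1=y_0g^{-1/(1+r)}$ and
\[
\psi(y)=\frac1{1-g}\Big(y+\frac{y_0^{1+r}}{r}\,y^{-r}\Big),\qquad y\in[y_0,y_1].
\]
This function is convex and satisfies $\alpha y^2\psi''+\rho y\psi'-\rho\psi=0$. At the endpoints,
\[
\psi'(y_0)=0,\qquad\psi'(y_1)=1,\qquad\psi(y_0)=\eta,\qquad\psi(y_1)=\eta\,\frac{r+g}{1+r}\,g^{-1/(1+r)}\le1 .
\]
The function $\psi(y)-y$ is positive and decreases from $\kappa\eta$. Hence $(\psi(y),\psi(y)-y)\in\K$ on $[y_0,y_1]$.

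Let $Y$ solve $dY=Y(\rho\,dt-\lambda^\top dM)$ with reflection at $y_0$ and $y_1$, starting from $y_0$. By It\^o's formula, $z_t=e^{-\rho t}(\psi(Y_t),\psi(Y_t)-Y_t)$ satisfies the assumptions of Lemma \ref{lem:budget}. Since $z_t\in e^{-\rho t}\K$, that lemma gives $U(0)=0$ for every $T$.

\emph{Necessity.} Suppose that $U(0)<\infty$ for every $T$. Let $U_T$ be the value over policies adapted to the Brownian filtration. By scaling, $U_T(0)=0$. An initial move gives
\[
U_T(x)\ge U_T(x')-\chi(x'-x).
\]
So $0\le U_T\le\chi$, and the functions $U_T$ are equi-Lipschitz. They are concave, positively homogeneous and non-decreasing in $T$. Their limit $\bar U$ is concave and homogeneous, and it satisfies the displayed inequality. Its gradient therefore lies in $\K$ wherever it exists. Thus $\bar U=U_K$ for a nonempty compact convex set $K\subset\K$. Write $\psi=\psi_K$.

Trade for a time $t$ as in Lemma \ref{lem:step}(i). Then move to a nearby point of a finite grid, and start a nearly optimal policy driven by the subsequent Brownian increments. This shows that $\bar U\ge e^{-\rho t}\T_{\alpha t}\bar U$. By \eqref{eq:legendre}, $\psi(y)\ge e^{-\rho t}P_{\alpha t}\psi(e^{\rho t}y)$. Differentiating at $t=0$ in the sense of distributions gives
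\[
y^2\psi''\le r\varphi,\qquad\text{where }\varphi:=\psi-y\psi'.
\]
In particular, $\psi'$ is Lipschitz. Let $y_0$ now be the largest point with $\psi'=0$, and let $y_1$ be the smallest point with $\psi'=1$. Put $p_0=\psi(y_0)=\varphi(y_0)$. By \eqref{eq:onK} and continuity,
\[
p_0\ge\eta,\qquad y_0\ge(1-\kappa)p_0,\qquad\psi(y_1)\le1 .
\]

We have $\varphi'=-y\psi''\ge-r\varphi/y$. So $\varphi>0$ on $[y_0,y_1]$, and $F:=y\varphi^{1/r}$ is non-decreasing there. Moreover, $d(\varphi^{1+1/r})=-(1+1/r)F\,d\psi'$, and $d\psi'$ has mass one on this interval. Put $\gamma=(\varphi(y_1)/p_0)^{1+1/r}>0$. Integrating, and bounding $F$ by its values at the endpoints, we get
\[
\frac{y_0}{p_0}\le\frac{r(1-\gamma)}{1+r}\le\frac{y_1}{p_0}\,\gamma^{1/(1+r)} .
\]
The first inequality gives $\gamma\le g$, so $g>0$. The second gives
\[
1\ge\psi(y_1)=\varphi(y_1)+y_1\ge p_0\,\frac{r+\gamma}{1+r}\,\gamma^{-1/(1+r)}\ge\eta\,\frac{r+g}{1+r}\,g^{-1/(1+r)},
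\]
because $(r+\gamma)\gamma^{-1/(1+r)}$ is decreasing on $(0,1]$. This is \eqref{eq:perp}.
\end{proof}

\section{Conclusions}\label{sec:conc}

For continuous prices with a constant terminal clock and no discounting, the set of viable shadow prices of a two-barrier problem loses hyperbolic area at unit rate. This determines exactly when tracking with injection and withdrawal has a finite value. Strictly below the threshold, the same identity yields interior smoothness of the value function, and the optimal portfolio is a feedback multiple of the growth optimal one in the interior.

Several questions are not settled here. When $h_T$ is random, Theorem \ref{thm:area} gives only one-sided conditions. With discounting, we know when the Black--Scholes tracking problem is finite at all horizons, but for $\kappa>0$ we have no formula for the critical horizon when it is not. For a non-constant exogenous benchmark we have determined finiteness but not the optimal policy. Uniqueness of the optimal policy, its existence at the threshold, and the case of prices with jumps also remain open.

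\end{document}
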